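# An Integral Test for the Regularity of the Limit of a Modified Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified extragradient method of Peng and Wong converges weakly to a common solution $w(x)$ of a generalized equilibrium problem, a variational inequality for a monotone Lipschitz continuous mapping $A$, and a fixed point problem for nonexpansive mappings. We ask which functions of the starting point $x$ occur as $w(x)$. Under the hypotheses of their theorem, $w$ is continuous. Suppose further that the constraint set is the whole Hilbert space and that $A'$ has a bounded modulus of continuity $\omega$, with $\omega(t)/t$ nonincreasing. Then the answer is decided by the integral $\int_0^1 t\,\omega(t)^{-2}dt$. If it diverges, $w$ has an explicit modulus of continuity on bounded sets. If it converges, a single such $A$ on $\ell^2$ is universal: for a suitable nonexpansive mapping, any prescribed continuous mapping from a compact subset of $\ell^2$ into $\mathbb R^m$ is a linear image of $w$ on a translate of that subset. Thus a Lipschitz derivative gives a locally Lipschitz limit, while with a log-Lipschitz derivative the limits from a segment of starting points can have a linear image that fills a square.

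**Key words.** Generalized equilibrium problem; Extragradient method; Nonexpansive mapping; Dependence on the starting point; Osgood condition.

**2020 Mathematics subject classification:** 47J25, 47H05, 47H09.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $F:C\times C\to\mathbb R$ and $B:C\to H$, the *generalized equilibrium problem* asks for $x\in C$ with
$$F(x,y)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $GEP(C,F,B)$ for its solution set. For $F=0$ this is the solution set $VI(C,B)$ of a variational inequality.

Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, and let $S_n:C\to C$ be nonexpansive. Peng and Wong [11] gave three schemes for finding a point of
$$\Omega=\bigcap_{n}\operatorname{Fix}(S_n)\cap VI(C,A)\cap GEP(C,F,B).$$
Two of them contain a hybrid projection step and converge strongly to $P_\Omega x$, where $x$ is the starting point. The third is
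$$\begin{cases}x_1=x\in C,\\ F(u_n,y)+\langle Bx_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)S_nP_C(u_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$
It converges weakly to a point $w(x)\in\Omega$. The scheme is built on the extragradient step of Korpelevich [8]. For $F=0$, $B=0$ and $S_n=S$ it is the scheme of Nadezhkina and Takahashi [10].

The hybrid limit $P_\Omega x$ is a nonexpansive function of $x$. So is the limit of the earlier one-step scheme of Takahashi and Toyoda [12], in which $A$ is inverse strongly monotone and every iteration is nonexpansive. The extragradient step removes that assumption on $A$, and it is natural to ask what this costs. *Which mappings $x\mapsto w(x)$ can (1.2) produce?*

Gorbunov, Loizou and Gidel [6] showed that the extragradient step need not be nonexpansive, even for inverse strongly monotone $A$. Boob and Guzmán [3] and Zhang, Yang, Karbasi and He [15] bounded the distance between two extragradient runs over a finite horizon. Their bounds deteriorate as the number of steps grows, so they do not describe the limit. For accelerated gradient descent, exponential instability was proved by Attia and Koren [1].

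In this paper we first check that $w$ is continuous (Theorem 3.1). We then take $C=H$ and assume $\|A'(x)-A'(y)\|\le k\,\omega(\|x-y\|)$, where $\omega$ is a modulus in the sense of Section 2. Put
$$\Phi(t_0,t_1)=\int_{t_0}^{t_1}\frac{t\,dt}{\omega(t)^2}.$$
Suppose two starting points at distance $t_0$ have limits at distance at least $t_1\ge2t_0$. We show that the least possible squared distance from the starting points to $\Omega$ is of order $\Phi(t_0,t_1)$ (Theorems 3.2 and 3.5). This yields a modulus of continuity for $w$ when $\Phi(0,1)=\infty$. When $\Phi(0,1)<\infty$, every continuous function on a compact set can be read off linearly from the limits (Theorem 3.6). Our examples are in $\ell^2$ and need only constant parameters, $F=0$, $B=0$ and one nonexpansive mapping.

The examples rest on an interaction between the steps of (1.2). An extragradient step can separate two orbits by an amount proportional to the squared residual. The nonexpansive mapping restores the residual after each step and stores the separation in another coordinate.

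## 2 Preliminaries

The metric projection $P_C$ is nonexpansive, and $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for $y\in C$. We use the hypotheses of [11]:

- **(H1)** $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$. Moreover $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$, and $F(x,\cdot)$ is convex and lower semicontinuous.
- **(H2)** $A$ is monotone and $k$-Lipschitz continuous. For some $\alpha>0$, $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$.
- **(H3)** $\Omega\ne\emptyset$, and the nonexpansive mappings $S_n$ satisfy the NST-condition (I) with a family $\Gamma$ of nonexpansive mappings that has the same common fixed points. That is, for bounded $\{t_n\}\subset C$, $\|t_n-S_nt_n\|\to0$ implies $\|t_n-Tt_n\|\to0$ for all $T\in\Gamma$.
- **(H4)** $\{\lambda_n\}$, $\{\beta_n\}$ and $\{r_n\}$ lie in compact subintervals of $(0,1/k)$, $(0,1)$ and $(0,2\alpha)$, respectively.

Under (H1)–(H4), the sequence (1.2) converges weakly to a point $w(x)\in\Omega$ [11, Theorem 3.2]. We put $\theta=k\sup_n\lambda_n<1$.

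The point $u_n$ equals $T_{r_n}(x_n-r_nBx_n)$, where $T_r$ is the resolvent of $F$, which is firmly nonexpansive [4]. Hence $x_n\mapsto u_n$ is nonexpansive and fixes the points of $\Omega$. We also use the Kirszbraun–Valentine theorem [7, 13]: a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,2]$ that vanishes exactly at $0$ and has $\omega(t)/t$ nonincreasing. We call $A:H\to H$ *$\omega$-smooth* if it is Fréchet differentiable and
$$\|A'(x)-A'(y)\|\le k\,\omega(\|x-y\|),\qquad\forall x,y\in H.$$
The bound $\omega\le2$ is harmless, because $\|A'\|\le k$.

For $0<\lambda\le\theta/k$ and $u\in C$, put
$$y=P_C(u-\lambda Au),\qquad Eu=P_C(u-\lambda Ay),\qquad\rho=\|u-y\|.$$
When two points are compared, a prime marks quantities belonging to the second, and $\delta$ denotes the difference. Thus $\delta u=u-u'$ and $\delta(Eu)=Eu-Eu'$. We shall use the elementary inequality
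$$(c+\theta z)^2-z^2\le\frac{c^2}{1-\theta^2},\qquad c,z\ge0.\tag{2.1}$$

**Lemma 2.1** *For $u,u'\in C$,*
$$\|\delta(Eu)\|^2\le\|\delta u\|^2+\theta^2(\rho+\rho')^2-(\rho-\rho')^2\le\|\delta u\|^2+\frac{4\theta^2}{1-\theta^2}\rho^2.$$

**Proof.** Put $t=Eu$, $\xi=u-\lambda Ay-t$ and $c=\langle\xi,t-y\rangle\ge0$. Since $\langle u-\lambda Au-y,\,t-y\rangle\le0$, we have $c\le\lambda\langle Au-Ay,t-y\rangle-\|t-y\|^2$. Therefore
$$\|t-y\|^2+2c\le\lambda^2\|Au-Ay\|^2\le\theta^2\rho^2.$$
This is the relative error estimate of Monteiro and Svaiter [9]. It gives
$$\|\delta t-\delta y\|^2+2c+2c'\le\theta^2(\rho+\rho')^2.$$
Next, $\langle\xi,y-y'\rangle\ge-c$ and $\langle\xi',y'-y\rangle\ge-c'$. By the monotonicity of $A$, it follows that $\langle\delta u-\delta t,\delta y\rangle\ge-c-c'$. The first assertion now follows from the identity
$$\|\delta t\|^2=\|\delta u\|^2-\|\delta u-\delta y\|^2+\|\delta t-\delta y\|^2-2\langle\delta u-\delta t,\delta y\rangle.$$
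The second follows from (2.1) and $\rho+\rho'\le2\rho+|\rho-\rho'|$. $\square$

**Lemma 2.2** *Let $C=H$, $G=\lambda A$, $a=Gu$ and $b=Gy$. Then*
$$\|\delta(Eu)\|^2=\|\delta u\|^2+\|\delta(b-a)\|^2-\|\delta a\|^2-2\langle\delta b,\delta y\rangle.\tag{2.2}$$
*If $A$ is $\omega$-smooth, then*
$$\|\delta(Eu)\|^2\le\|\delta u\|^2+\frac{\theta^2}{1-\theta^2}\,\rho^2\,\omega(\|\delta u\|)^2.\tag{2.3}$$

**Proof.** We have $Eu=u-b$ and $u=y+a$, which gives (2.2). Furthermore,
$$\delta(b-a)=-\int_0^1\big(G'(u-sa)-G'(u'-sa)\big)a\,ds+G(u'-a)-G(u'-a').$$
Since $\|a\|=\rho$, we get $\|\delta(b-a)\|\le\theta\rho\,\omega(\|\delta u\|)+\theta\|\delta a\|$. Now use (2.1), (2.2) and $\langle\delta b,\delta y\rangle\ge0$. $\square$

## 3 Main results

We begin with the upper bounds. Let $\{x_n\}$ and $\{x_n'\}$ be generated by (1.2) from $x$ and $x'$, with the same data and parameters. Put $d_n=\|x_n-x_n'\|$. By weak lower semicontinuity of the norm, $\|w(x)-w(x')\|\le\sup_nd_n$.

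**Theorem 3.1** *Assume* (H1)–(H4). *For each $x\in C$, $\sup_nd_n\to0$ as $x'\to x$. In particular, $w$ is norm continuous.*

**Proof.** Put $\rho_n=\|u_n-y_n\|$, and let $E_n$ be the mapping $E$ with $\lambda=\lambda_n$. For $z\in\Omega$, Lemma 2.1 with $u'=z$ gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\beta_n)(1-\theta^2)\rho_n^2.$$
Hence
$$\sum_n(1-\beta_n)\rho_n^2\le\frac{\operatorname{dist}(x,\Omega)^2}{1-\theta^2}.\tag{3.1}$$
By convexity of the squared norm,
$$d_{n+1}^2\le\beta_nd_n^2+(1-\beta_n)\|E_nu_n-E_nu_n'\|^2,\qquad\|u_n-u_n'\|\le d_n.\tag{3.2}$$
Each $E_n$ is $3$-Lipschitz continuous, so $d_n\le3^{n-1}d_1$. Applying Lemma 2.1 from step $N$ on, we obtain
$$\sup_nd_n^2\le9^Nd_1^2+\frac{4\theta^2}{1-\theta^2}\sum_{n\ge N}(1-\beta_n)\rho_n^2.$$
The last sum does not depend on $x'$, and it tends to $0$ as $N\to\infty$ by (3.1). Let $x'\to x$ and then $N\to\infty$. $\square$

**Theorem 3.2** *Assume* (H1)–(H4), *let $C=H$, and let $A$ be $\omega$-smooth. If $\|x-x'\|\le t_0$ and $0<t_0<t_1\le\sup_nd_n$, then*
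$$\Phi(t_0,t_1)\le\frac{\theta^2\operatorname{dist}(x,\Omega)^2}{2(1-\theta^2)^2}.$$

**Proof.** We use a discrete form of Bihari's argument [2]. Put $D_n=\max\{t_0,d_1,\dots,d_n\}$ and $c_n=\theta^2(1-\beta_n)\rho_n^2/(1-\theta^2)$. From (3.2) and (2.3),
$$D_{n+1}^2\le D_n^2+c_n\,\omega(D_n)^2.$$
As $\omega$ is nondecreasing, $\Phi(D_n,D_{n+1})\le c_n/2$. We have $D_1=t_0$ and $\lim_nD_n\ge t_1$. Sum over $n$ and use (3.1). $\square$

Since $\omega\le2$, we have $\Phi(t_0,\infty)=\infty$. For $R>0$ we may therefore define $\mu_R(t_0)$ by
$$\Phi\big(t_0,\mu_R(t_0)\big)=\frac{\theta^2R^2}{2(1-\theta^2)^2}.$$
Theorem 3.2 shows that
$$\|w(x)-w(x')\|\le\mu_R(\|x-x'\|)\quad\text{if }x\ne x'\text{ and }\operatorname{dist}(x,\Omega)\le R.\tag{3.3}$$
Moreover, $\mu_R(t_0)\to0$ as $t_0\to0$ exactly when $\Phi(0,1)=\infty$.

We now turn to the converse. Fix a modulus $\omega$ and numbers $k>0$, $\lambda\in(0,1/k)$ and $\beta\in(0,1)$, and put $\theta=\lambda k$. We take $C=H$, $F=0$, $B=0$, $S_n=S$, $\lambda_n=\lambda$ and $\beta_n=\beta$. Then (H3) holds with $\Gamma=\{S\}$ as soon as $\Omega\ne\emptyset$, and (1.2) becomes
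$$x_{n+1}=\beta x_n+(1-\beta)SEx_n.\tag{3.4}$$

We first construct $A$. On $\mathbb R^3=\mathbb R\times\mathbb C$, with points $z=(\xi,v)$, put
$$\Psi_0(\xi,v)=\big(-\tfrac12|v|^2,\ (3+\xi)v\big).$$
Direct calculation gives
$$\langle\delta\Psi_0,\delta z\rangle=\big(3+\tfrac12(\xi+\xi')\big)|\delta v|^2,\tag{3.5}$$
so $\Psi_0$ is monotone on the ball $|z|\le3$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on this ball. Let $\psi$ be a smooth convex function on $[0,\infty)$ with $\psi=0$ on $[0,2]$ and $\psi''=1$ on $[5/2,\infty)$. The Hessian of $\psi(|z|)$ is at least $\frac16I$ for $|z|\ge3$. Hence, for a large constant $N$,
$$\Psi=\chi\Psi_0+N\nabla\big(\psi(|z|)\big)$$
is monotone on $\mathbb R^3$. It equals $\Psi_0$ for $|z|\le2$, and for some $L$,
$$\|\Psi'\|\le L,\qquad\|\Psi'(z)-\Psi'(z')\|\le L\min\{1,|z-z'|\}.$$

Let $\kappa\le\min\{\theta/(4L),1/16\}$ be a positive constant depending only on $\theta$; it will be fixed in Lemma 3.3. For $s>0$ put $\varepsilon=\kappa\omega(s)$ and
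$$G_s(z)=\big(0,\tfrac{\mathrm i\theta}2v\big)+\varepsilon s\,\Psi(z/s).$$
This mapping is monotone and $\theta$-Lipschitz continuous, and $G_s(0)=0$. Since $\omega(s)\min\{1,t/s\}\le\omega(t)$, we also have $\|G_s'(z)-G_s'(z')\|\le\theta\omega(|z-z'|)$. We call $\mathbb R^3$, equipped with $G_s$, a *block of scale $s$*.

Let $H$ be the Hilbert sum of two copies $H_0,H_1$ of $\ell^2$ and of countably many blocks of each scale $s=2^l$, $l\in\mathbb Z$. Then $H$ is isometric to $\ell^2$. Let $\lambda A$ act as $0$ on $H_0\oplus H_1$ and as $G_s$ on each block of scale $s$. The estimates above are uniform in $s$, so $A$ is monotone, $k$-Lipschitz continuous and $\omega$-smooth. This $A$ depends only on $\omega$, $k$ and $\lambda$, and it is fixed from now on. The mapping $E$ acts on each block separately and is the identity on $H_0\oplus H_1$.

In a block of scale $s$, put
$$M(g)=\tfrac{\mathrm i\theta}2+\varepsilon(3+g),\qquad z(\eta,g)=\Big(sg,\ \frac\eta{M(g)}\Big),\qquad|g|\le1,\quad0\le\eta\le\kappa s.$$
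Note that $\theta/2\le|M(g)|\le1$. For fixed $\eta$, the second coordinate of $G_s$ is constant along the curve $g\mapsto z(\eta,g)$. This makes the term $\|\delta a\|^2$ in (2.2) negligible, and $E$ stretches the curve.

**Lemma 3.3** *If $\kappa$ is small enough, depending only on $\theta$, then any two points $z=z(\eta,g)$ and $z'=z(\eta',g')$ satisfy*
$$|\delta(Ez)|^2\ge|\delta z|^2+\tfrac12U^2-5V^2,\qquad\text{where }U=\varepsilon\max\{\eta,\eta'\}|\delta g|,\quad V=|\delta\eta|.$$

**Proof.** By scaling we may take $s=1$ and $0<\varepsilon\le2\kappa$. We may also assume $\eta\ge\eta'$. The constants in $O(\cdot)$ below depend only on $\theta$. With $v=\eta/M(g)$ we have
$$|v|=O(\kappa),\qquad|\delta v|=O(U+V).\tag{3.6}$$
For small $\kappa$, both $z$ and $y=z-G_1z$ lie in the ball of radius $2$. There $G_1(\xi,v)=(-\frac\varepsilon2|v|^2,\,M(\xi)v)$. In the notation of Lemma 2.2,
$$a=\big(-\tfrac\varepsilon2|v|^2,\ \eta\big),\qquad y=\big(g+\tfrac\varepsilon2|v|^2,\ v-\eta\big),$$
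and the second coordinate of $b-a$ is
$$-\eta M(g)+\tfrac{\varepsilon^2}2|v|^2(v-\eta).$$
Since $\delta(\eta M(g))=\varepsilon\eta\,\delta g+M(g')\,\delta\eta$, we have $U-V\le|\delta(\eta M(g))|\le U+V$. Hence $|\delta(\eta M(g))|^2\ge\frac34U^2-3V^2$. Using (3.6) and (3.5), we obtain
$$\begin{aligned}|\delta(b-a)|^2&\ge\tfrac34U^2-3V^2-O(\kappa)(U+V)^2,\\ |\delta a|^2&\le V^2+O(\kappa)(U+V)^2,\\ 2\langle\delta b,\delta y\rangle&\le10\varepsilon|\delta(v-\eta)|^2=O(\kappa)(U+V)^2.\end{aligned}$$
Insert these estimates in (2.2) and take $\kappa$ small. $\square$

The next proposition links blocks together. Each block passes a function to a block of twice its scale, at a cost of order $s^2/\omega(s)^2$ in squared distance to $\Omega$. As in Genel and Lindenstrauss [5], we prescribe the orbits and then obtain $S$ by extension. From now on, $\lesssim$ means $\le$ up to a factor depending only on $\theta$ and $\beta$.

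**Proposition 3.4** *There is $\Lambda\ge3$, depending only on $\theta$ and $\beta$, with the following property. Let $K\subset H_0$ be nonempty and bounded, and put $R_K=\sup_{\tau\in K}\|\tau\|$. Let $J=\{1,2,\dots\}$, finite or infinite, be divided into finite intervals, called chains. Let $J_0$ be the set of their first elements.*

*For $j\in J$, let $s_j$ be an integer power of $2$ and let $g_j:K\to[-1,1]$. Assume that $g_j=g_{j-1}$ and $s_j=2s_{j-1}$ for $j\notin J_0$, that $g_j$ is $L_j$-Lipschitz continuous for $j\in J_0$, and that*
$$\sum_{j\in J_0}s_j^2L_j^2\le\frac1\Lambda,\qquad\Theta:=\sum_{j\in J}\frac{s_j^2}{\omega(s_j)^2}<\infty.\tag{3.7}$$
*Then there are a nonexpansive $S:H\to H$, a vector $e\in H$ and an orthonormal family $\{e_j\}_{j\in J}$ such that, for every $\tau\in K$, the sequence* (3.4) *started at $e+\tau$ converges strongly to*
$$w(e+\tau)=\sum_{j\in J}s_jg_j(\tau)e_j\in\Omega,$$
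*and $\operatorname{dist}(e+\tau,\Omega)^2\lesssim R_K^2+\Theta$.*

**Proof.** *Step 1: the orbits.* Assign to each $j\in J$ its own block of scale $s_j$. Denote its data by $\varepsilon_j$, $M_j$, $z_j$, and let $e_j$ be its first unit vector. Put $\pi(j)=0$ for $j\in J_0$ and $\pi(j)=j-1$ otherwise. Define
$$\sigma_j=\frac{\Lambda s_j}{\varepsilon_j},\qquad f_j=\Lambda\sigma_j\quad(j\in J),\qquad f_0=\Lambda\Big(R_K^2+\sum_{j\in J_0}s_j^2\Big)^{1/2}.$$
Let $0<\nu_0\le\min\{1/16,1-\beta\}$ be a small constant depending only on $\theta$ and $\beta$. It will be fixed in Step 2, and $\Lambda$ in Step 3. For $j\in J$ choose $0<\nu_j\le\nu_{j-1}/3$ with $\sigma_j\sqrt{\nu_j}\le\kappa s_j$.

For $i\in\{0\}\cup J$ and $n\ge1$, put
$$\zeta_i(n)=(1-\nu_i)^{n-1},\qquad p_i(n)=\max\big\{0,\ 1-8|\zeta_i(n)-\tfrac58|\big\},$$
$$Z_i=\sum_{l\ge1}p_i(l)^2,\qquad q_i(n)=\frac1{Z_i}\sum_{l<n}p_i(l)^2.$$
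Thus $q_i$ rises from $0$ to $1$ while $\zeta_i$ passes through $[\frac12,\frac34]$. The steps of $\zeta_i$ are at most $\nu_i$, so at least $1/(16\nu_i)$ indices $l$ satisfy $p_i(l)\ge\frac12$. Hence $1/Z_i\le64\nu_i$. Since $\zeta_i(l)-\zeta_i(l+1)\ge\nu_i/2$ whenever $p_i(l)>0$, any two times $n,n'$ satisfy
$$|\delta p_i|\le8|\delta\zeta_i|,\qquad|\delta q_i|\le128|\delta\zeta_i|.\tag{3.8}$$
If $j\in J$ and $p_j(n)>0$, then $\zeta_{\pi(j)}(n)\le\zeta_j(n)^3<\frac12$. Consequently,
$$p_j(n)>0\quad\Longrightarrow\quad q_{\pi(j)}(n)=1.\tag{3.9}$$

For $j\in J$ put
$$\eta_j(n)=\sigma_j\sqrt{\nu_j}\,\zeta_j(n),\qquad h_j(n,\tau)=q_{\pi(j)}(n)g_j(\tau).$$
Let $X_n(\tau)\in H$ have the following components, all others being zero:

- $\zeta_0(n)\tau$ in $H_0$;
- $\big(f_i\zeta_i(n)\big)_{i\in\{0\}\cup J}$ in $H_1$;
- $z_j\big(\eta_j(n),h_j(n,\tau)\big)$ in the block assigned to $j$.

By (3.7), the components in $H_1$ and in the blocks are dominated by a square summable sequence. Since $q_i(1)=0$, we have $X_1(\tau)=e+\tau$ with $e$ independent of $\tau$. By dominated convergence,
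$$X_n(\tau)\to X_\infty(\tau):=\sum_js_jg_j(\tau)e_j.$$

Put $\gamma=1/(1-\beta)$, $W_n=X_{n+1}-X_n$ and $Y_n=X_n+\gamma W_n$. We claim that
$$\|Y_n(\tau)-Y_{n'}(\tau')\|\le\|EX_n(\tau)-EX_{n'}(\tau')\|\tag{3.10}$$
for all $n,n'\ge1$ and $\tau,\tau'\in K$. Fix these, and let $\delta$ refer to the pairs $(n,\tau)$ and $(n',\tau')$. We estimate $\|\delta Y\|^2-\|\delta(EX)\|^2$ component by component.

On the components in $H_0\oplus H_1$, the passage from $X_n$ to $Y_n$ is multiplication by $1-\gamma\nu_i\in[0,1-\nu_i]$. Their contribution is therefore at most
$$-\nu_0\|\delta(\zeta_0\tau)\|^2-\sum_{i\in\{0\}\cup J}\nu_if_i^2(\delta\zeta_i)^2.\tag{3.11}$$

*Step 2: one block.* Fix $j\in J$ and put $i=\pi(j)$. Let $U_j,V_j$ be the quantities of Lemma 3.3 for this block. Put
$$\bar p_i=\max\{p_i(n),p_i(n')\},\qquad Q_j=\bar p_i|\delta g_j|+|\delta\zeta_i|,$$
and let
$$l_j(n,\tau)=h_j(n+1,\tau)-h_j(n,\tau)=p_i(n)^2g_j(\tau)/Z_i.$$
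From (3.8) and $1/Z_i\le64\nu_i$,
$$|l_j|\lesssim\nu_i,\qquad|\delta l_j|\lesssim\nu_i\bar p_iQ_j,\qquad\bar p_i|\delta h_j|\lesssim Q_j.\tag{3.12}$$
The first coordinates of $X_n$ and $W_n$ in the block are $s_jh_j$ and $s_jl_j$. By (3.12), their contribution to
$$\|\delta Y\|^2-\|\delta X\|^2=2\gamma\langle\delta X,\delta W\rangle+\gamma^2\|\delta W\|^2$$
is $\lesssim\nu_is_j^2Q_j^2$.

The second coordinate of $X_n$ is $v_j=\eta_j/M_j(h_j)$, and $|\delta v_j|\lesssim U_j+V_j$. The second coordinate of $W_n$ is
$$\dot v_j=-\nu_jv_j-(1-\nu_j)\frac{\varepsilon_j\eta_jl_j}{M_j(h_j)M_j(h_j+l_j)}.$$
Apply the product rule to the last term. Using $\eta_j\le s_j$, $\nu_j\le\nu_i$ and (3.12), we get
$$|\delta\dot v_j|\lesssim\nu_i(U_j+V_j)+s_j|\delta l_j|\lesssim\nu_i(U_j+V_j+s_jQ_j).$$
Hence the second coordinate contributes $\lesssim\nu_i(U_j^2+V_j^2+s_j^2Q_j^2)$ to $\|\delta Y\|^2-\|\delta X\|^2$.

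None of these constants depends on $\Lambda$ or $\nu_0$. Since $\nu_i\le\nu_0$, we can fix $\nu_0$ so small that the coefficient of $U_j^2+V_j^2$ is at most $\frac14$. By Lemma 3.3, the contribution of the block to $\|\delta Y\|^2-\|\delta(EX)\|^2$ is then at most
$$-\tfrac14U_j^2+6V_j^2+N_1\nu_{\pi(j)}s_j^2Q_j^2,\tag{3.13}$$
where $N_1$ depends only on $\theta$ and $\beta$.

*Step 3: summation.* Suppose first that $j\notin J_0$. Then $i=j-1$, $g_j=g_i$ and $s_j=2s_i$. Put $\bar\zeta_i=\max\{\zeta_i(n),\zeta_i(n')\}$.

If $p_i(n)$ and $p_i(n')$ are both positive, then $\delta g_i=\delta h_i$ by (3.9), and $\bar p_i\le2\bar\zeta_i$. Otherwise $\bar p_i=|\delta p_i|\le8|\delta\zeta_i|$. In both cases,
$$Q_j\le2\bar\zeta_i|\delta h_i|+17|\delta\zeta_i|.$$
On the other hand,
$$U_i=\Lambda s_i\sqrt{\nu_i}\,\bar\zeta_i|\delta h_i|,\qquad V_i=\sigma_i\sqrt{\nu_i}\,|\delta\zeta_i|\ge\Lambda s_i\sqrt{\nu_i}\,|\delta\zeta_i|.$$
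Therefore
$$\nu_is_j^2Q_j^2\lesssim\Lambda^{-2}(U_i^2+V_i^2).\tag{3.14}$$

Now let $j\in J_0$. If $\bar p_0>0$, one of $\zeta_0(n),\zeta_0(n')$ exceeds $\frac12$. Hence, in every case,
$$\bar p_0|\delta g_j|\le2L_j\big(\|\delta(\zeta_0\tau)\|+R_K|\delta\zeta_0|\big).$$
From (3.7) and the definition of $f_0$,
$$\sum_{j\in J_0}\nu_0s_j^2Q_j^2\lesssim\Lambda^{-1}\nu_0\big(\|\delta(\zeta_0\tau)\|^2+f_0^2(\delta\zeta_0)^2\big).\tag{3.15}$$

Choose $\Lambda\ge3$ so large that two conditions hold. First, $N_1$ times the left side of (3.14) is at most $\frac14(U_i^2+V_i^2)$. Second, $N_1$ times the left side of (3.15) is at most $\nu_0\big(\|\delta(\zeta_0\tau)\|^2+f_0^2(\delta\zeta_0)^2\big)$.

Each $i\in J$ equals $\pi(j)$ for at most one $j$, and $\nu_jf_j^2(\delta\zeta_j)^2=\Lambda^2V_j^2$ for $j\in J$. Also $U_j,V_j\le2s_j$, so all the series converge absolutely. Adding (3.11) and the terms (3.13), we obtain
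$$\|\delta Y\|^2-\|\delta(EX)\|^2\le(7-\Lambda^2)\sum_{j\in J}V_j^2\le0.$$
This proves (3.10).

*Step 4: extension.* By (3.10), the rule $EX_n(\tau)\mapsto Y_n(\tau)$ is well defined and nonexpansive. Extend it to a nonexpansive $S:H\to H$. Then
$$\beta X_n(\tau)+(1-\beta)SEX_n(\tau)=X_{n+1}(\tau),$$
so $\{X_n(\tau)\}$ is the sequence (3.4) started at $e+\tau$.

We have $AX_\infty(\tau)=0$, since $G_s(\xi,0)=0$ for $|\xi|\le s$. Thus both $EX_n(\tau)$ and $Y_n(\tau)$ converge to $X_\infty(\tau)$. By continuity, $S$ fixes this point, and so $X_\infty(\tau)\in\Omega$. Finally,
$$\|X_1(\tau)-X_\infty(\tau)\|^2\lesssim R_K^2+\sum_if_i^2+\sum_js_j^2\lesssim R_K^2+\Theta.\qquad\square$$

The function $s^2/\omega(s)^2$ is nondecreasing, and it grows by a factor of at most $4$ when $s$ is doubled. In particular,
$$\frac{s^2}{\omega(s)^2}\le\frac{\Phi(s,2s)}{\ln2}.\tag{3.16}$$
A single chain now shows that Theorem 3.2 is sharp.

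**Theorem 3.5** *Let $H$ and $A$ be as constructed above, and let $t_1\ge2t_0>0$. There are a nonexpansive $S:H\to H$ with $\Omega\neq\emptyset$ and points $x,x'\in H$ such that, for the scheme* (3.4),
$$\|x-x'\|=t_0,\qquad\|w(x)-w(x')\|\ge t_1,\qquad\operatorname{dist}(x,\Omega)^2+\operatorname{dist}(x',\Omega)^2\lesssim\Phi(t_0,t_1).$$

**Proof.** Let $K=\{0,\tau_0\}$ with $\|\tau_0\|=t_0$, and put $g(0)=0$ and $g(\tau_0)=1$. Use one chain with this function. Let it begin at the largest power of $2$ not exceeding $\Lambda^{-1/2}t_0$, and end at the smallest power of $2$ that is at least $t_1$. Then (3.7) holds. Proposition 3.4 gives points $x=e$ and $x'=e+\tau_0$ with the first two properties.

It remains to show that $t_0^2+\Theta\lesssim\Phi(t_0,t_1)$. By (3.16), the scales in $[t_0,t_1/2]$ contribute $\lesssim\Phi(t_0,t_1)$ to $\Theta$. The number of scales below $t_0$ is $\lesssim1$. Each of them, and also $t_0^2$, contributes $\lesssim t_0^2/\omega(t_0)^2\lesssim\Phi(t_0,2t_0)$. At most two scales exceed $t_1/2$, and each contributes $\lesssim\Phi(t_1/2,t_1)$. $\square$

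If $\Phi(0,1)<\infty$, a chain may begin at an arbitrarily small scale at bounded cost. This gives the universality theorem.

**Theorem 3.6** *Suppose $\int_0^1t\,\omega(t)^{-2}dt<\infty$, and let $H$ and $A$ be as constructed above. Let $K\subset H_0=\ell^2$ be nonempty and compact, and let $\varphi:K\to\mathbb R^m$ be continuous. There are a nonexpansive $S:H\to H$, a vector $e\in H$ and a linear mapping $\mathcal L:H\to\mathbb R^m$ with $\|\mathcal L\|\le1$ such that, for every $\tau\in K$, the sequence* (3.4) *started at $e+\tau$ converges strongly to a point $w(e+\tau)\in\Omega$, and*
$$\mathcal L\,w(e+\tau)=\varphi(\tau).$$

**Proof.** For $i\ge2$ choose a power $\bar s_i$ of $2$ with $\Phi(0,2\bar s_i)\le2^{-i}$. By the Stone–Weierstrass theorem, Lipschitz mappings are uniformly dense among the continuous mappings $K\to\mathbb R^m$. Taking differences of successive approximations, we can write
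$$\varphi=\sum_{i\ge1}\varphi_i,\qquad\sup_K|\varphi_i|\le2^{-i}\bar s_i,$$
where each $\varphi_i$ is Lipschitz continuous and $\bar s_1$ is a sufficiently large power of $2$.

For each $i\ge1$ and $1\le\iota\le m$, form a chain that ends at scale $\bar s_i$. Let it carry the function
$$g^{i,\iota}=2^i\varphi_i^\iota/\bar s_i:K\to[-1,1],$$
where $\varphi_i^\iota$ is the $\iota$-th coordinate of $\varphi_i$. List the chains one after another, and choose their first scales so small that the first inequality in (3.7) holds. Whatever these first scales are, (3.16) gives
$$\Theta\le\frac m{\ln2}\sum_{i\ge1}\Phi(0,2\bar s_i)<\infty.$$
Thus Proposition 3.4 applies. Let $j(i,\iota)$ be the last index of the chain $(i,\iota)$, and define
$$\mathcal Lx=\Big(\sum_{i\ge1}2^{-i}\langle x,e_{j(i,\iota)}\rangle\Big)_{\iota=1}^m.$$
Then $\|\mathcal L\|\le1$ by the Cauchy–Schwarz inequality. The $\iota$-th coordinate of $\mathcal Lw(e+\tau)$ is $\sum_i2^{-i}\bar s_ig^{i,\iota}(\tau)=\varphi^\iota(\tau)$. $\square$

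**Corollary 3.7** *Fix a modulus $\omega$ and numbers $k>0$, $\lambda\in(0,1/k)$ and $\beta\in(0,1)$. The following are equivalent.*

(a) $\int_0^1t\,\omega(t)^{-2}dt<\infty$.

(b) *Every continuous $\varphi:[0,1]\to\mathbb R$ has the form $\varphi(\tau)=\mathcal Lw(e+\tau e')$, where $e$ is a vector, $e'$ is a unit vector, $\mathcal L$ is a bounded linear functional, and $w$ is the limit mapping of* (1.2) *for some data satisfying* (H1)–(H4) *with $C=H$, $A$ $\omega$-smooth, $\lambda_n=\lambda$ and $\beta_n=\beta$.*

**Proof.** Theorem 3.6 shows that (a) implies (b). If (a) fails, there are $\tau_i\in(0,1]$ decreasing strictly to $0$ with $\mu_i(\tau_i)\le i^{-2}$. Choose a continuous $\varphi$ with $\varphi(0)=0$ and $\varphi(\tau_i)=1/i$. If $\varphi$ had the form in (b), then (3.3) would give $1/i\le\|\mathcal L\|\,i^{-2}$ for all $i\ge\operatorname{dist}(e,\Omega)$. This is impossible. $\square$

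**Remark 3.8.** (i) Let $C=H$ and $\omega(t)=\min\{ct,2\}$. Then (3.3) shows that $w$ is Lipschitz continuous on $\{x:\operatorname{dist}(x,\Omega)\le R\}$, with constant
$$\exp\frac{\theta^2c^2R^2}{2(1-\theta^2)^2}.$$
By Theorem 3.5, applied with $t_1\le2/c$, exponential growth in $c^2R^2$ does occur. In contrast with the estimates in [3, 15], the bound (3.3) does not involve the number of steps.

(ii) Let $\omega(t)=t(\ln\frac1t)^q$ near $0$, with $q\ge0$. The integral diverges exactly when $q\le\frac12$. For $q=\frac12$, (3.3) shows that $w$ is locally Hölder continuous. For $q>\frac12$, and for $\omega(t)=t^\varrho$ near $0$ with $0<\varrho<1$, Theorem 3.6 applies. Taking for $\varphi$ a Peano curve, we obtain a segment of starting points whose limits have a linear image that fills a square. Other choices of $\varphi$ make $w$ nowhere differentiable along a segment, or make it violate any prescribed modulus of continuity at a point. For the same data, the two hybrid schemes of [11] have the nonexpansive limit $P_\Omega$.

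(iii) The test differs from Osgood's classical condition $\int_0\omega(t)^{-1}dt=\infty$, which holds up to $q=1$. The same integral as ours appears in the pathwise uniqueness theorem of Watanabe and Yamada [14] for multidimensional stochastic differential equations. Here the sum $\sum_n(1-\beta_n)\rho_n^2$ plays the role of the quadratic variation.

(iv) Theorem 3.2 is proved only for $C=H$, and Theorem 3.6 uses infinitely many blocks. We have not determined the threshold for general constraint sets or in a fixed finite dimension.

## References

[1] A. Attia, T. Koren, *Algorithmic instabilities of accelerated gradient descent*, Advances in Neural Information Processing Systems **34** (2021).

[2] I. Bihari, *A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations*, Acta Math. Acad. Sci. Hungar. **7** (1956), 81–94.

[3] D. Boob, C. Guzmán, *Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems*, arXiv:2104.02988.

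[4] P. L. Combettes, S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[5] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[6] E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, arXiv:2110.04261.

[7] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[8] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. Mat. Metody **12** (1976), 747–756.

[9] R. D. C. Monteiro, B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. **20** (2010), 2755–2787.

[10] N. Nadezhkina, W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

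[11] J.-W. Peng, N.-C. Wong, *Some modified extragradient methods for common solutions of generalized equilibrium problems and fixed points of nonexpansive mappings*.

[12] W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.

[13] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. **67** (1945), 83–93.

[14] S. Watanabe, T. Yamada, *On the uniqueness of solutions of stochastic differential equations II*, J. Math. Kyoto Univ. **11** (1971), 553–563.

[15] L. Zhang, J. Yang, A. Karbasi, N. He, *Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization*, arXiv:2310.17759.
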